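\documentclass[final,leqno,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Sharp Bounds for the Rotation of Eigenvectors\\ along Analytic Hermitian Homotopies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total angle through which the eigenvectors of an $n\times n$ Hermitian matrix turn when the matrix depends analytically on a real parameter and has simple spectrum for at least one value of it. For polynomial dependence, the sum of the angular speeds is at most a sum of Poisson kernels placed at the zeros of the discriminant. Along a line, the total rotation is therefore at most $\pi n(n-1)/2$, however small the eigenvalue gaps are. For a family bounded on a complex disc, with simple spectrum at the center, the rotation is controlled by the logarithms of the gaps at the center alone. Both estimates are sharp. It follows that a Taylor tracker approximates all eigenpairs of a real symmetric pencil $A_0+tN$, $0\le t\le 1$, with residual $\varepsilon\|N\|$ in $O(n^2\log(1/\varepsilon))$ steps in total. This count assumes exact arithmetic, exact eigenpairs at the nodes and no exact crossings, but no lower bound on the gaps. We also show that any one specified eigenvector can turn through an angle of order $n^2$.
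\end{abstract}

\noindent{\bf Key words.} Eigenvalue computation, homotopy method, eigenvector perturbation, exceptional points, Jacobi method

\smallskip
\noindent{\bf AMS subject classifications.} 65F15, 65H20, 15A22, 47A55, 31A05

\section{Introduction}\label{one}
The subject of this paper is the worst-case difficulty of following the eigenpairs of a Hermitian matrix $A(t)$ as the real parameter $t$ varies.

This task is the basis of homotopy eigensolvers \cite{Chu,LiRhee}, and it arises whenever a smooth spectral decomposition is wanted \cite{DE}. Recently Gemignani \cite{Gem} introduced a Jacobi-type iteration that refines one specified eigenpair of a diagonally dominant matrix at quadratic cost per sweep. He proposed it as a corrector along the homotopy
\begin{equation}\label{hom}
A(t)=\diag(A)+t\,(A-\diag(A)),\qquad 0\le t\le 1 .
\end{equation}
In order to preserve diagonal dominance, the step length is taken proportional to the smallest relative gap in the current spectrum. No bound on the number of steps is given there.

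The usual estimates for such paths deteriorate like a power of the smallest gap $g$ met along the way. For a pencil $A_0+tN$, integration of the Davis--Kahan bound \cite{DK} shows that an eigenvector turns through an angle $O(\|N\|/g)$. For the lowest eigenvector this was improved to $O(\sqrt{\|N\|/g})$ in \cite{CXS}. The complexity theory of Newton-based path following measures the cost by the length of the path in the condition metric \cite{Shub,Arm}, which involves the reciprocal gap. For nonsymmetric eigenproblems it yields polynomial bounds on average \cite{ABBCS}. Recent adaptive trackers also tie the step to the local gap \cite{XSA}.

We show that the motion of the eigenvectors is far more restricted than these estimates suggest. Our results concern analytic families whose spectrum is simple for at least one parameter value.
\begin{enumerate}
\item For a matrix polynomial, the sum of the angular speeds of the eigenvectors at a real point $t$ is at most $\sum_\zeta \im\zeta/|t-\zeta|^2$, where $\zeta$ runs over the zeros of the discriminant in the upper half-plane. Hence the total rotation along a pencil is at most $\pi n(n-1)/2$, and at most $\pi(n-1)$ for a rank-one update. These constants are optimal.
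\item For a family that is holomorphic and bounded on a disc, with simple spectrum at the center, the total rotation on a smaller interval depends on the gaps only through their logarithms at the center. For one specified eigenvector there is a local version of this bound.
\item For a real symmetric pencil without exact crossings, a Taylor predictor with the standard root test for the step length reaches residual $\varepsilon\|N\|$ in $O(nr\log(1/\varepsilon))$ steps, summed over all $n$ paths, where $r$ is the rank of $N$. We assume exact arithmetic and exact eigenpairs at the nodes. A predictor whose order is logarithmic in the reciprocal gap supplies the dominance required by the corrector of \cite{Gem}.
\item For $n\ge16$ and every index $m$ there is a homotopy \eqref{hom} along which the $m$-th eigenvector alone turns through an angle of order $n^2$.
\end{enumerate}

Several earlier ideas are related to ours. It is a familiar principle that avoided crossings are caused by nearby complex degeneracies, called exceptional points \cite{Kato,HS}. The first result turns this principle into a sharp inequality. Its proof follows the potential-theoretic approach to Bernstein inequalities \cite{Baran}, and the result resembles the Bernstein inequality for rational functions \cite{BE}. For real symmetric pencils, the integrated bound $\pi n(n-1)/2$ can also be approached through Crofton's formula and the degree of the eigenvector curve \cite{Vin}, in the way that \cite{DMS} treats the central path. We have not seen this stated, and it would give neither the pointwise nor the logarithmic estimate. Step lengths governed by the distance to the zeros of a discriminant are classical in the continuation of algebraic functions \cite{Pot}. That distance does not control the size of the continued eigenvectors, which our analysis has to bound as well.

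Section \ref{two} gives an example and collects the tools. The rotation bounds are proved in Section \ref{three}. Section \ref{four} contains the tracker and its analysis, and Section \ref{five} the extremal examples. Section \ref{six} lists some open questions.

\section{Motivating Example and Preliminaries}\label{two}
For $0<\delta<1$ consider the homotopy
\begin{equation}\label{exa}
A(t)=B(t)\oplus(B(t)+\delta I),\qquad B(t)=\begin{bmatrix}2&t\\ t&5\end{bmatrix},
\end{equation}
which has the form \eqref{hom}. Its smallest gap is $\delta$ for every $t$, so the step rule of \cite{Gem} takes a number of steps of order $1/\delta$. Yet each eigenvector turns through less than $0.3$ radians. Small gaps can, of course, produce fast motion: the eigenvectors of $\bigl[\begin{smallmatrix}t&\delta\\ \delta&-t\end{smallmatrix}\bigr]$ have speed $1/(2\delta)$ at $t=0$. The question is how much rotation can accumulate along the whole path.

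Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\im B=(B-B^*)/(2\ii)$. The letter $C$ and the $O(\cdot)$ terms in complexity bounds stand for absolute constants. Let $U$ be the complex plane or an open disc centered at $0$. A {\em Hermitian family} is a holomorphic map $A\colon U\to\C^{n\times n}$ that is Hermitian at real points and whose discriminant
\[
\Delta(z)=\prod_{i<j}(\lambda_i(z)-\lambda_j(z))^2
\]
does not vanish identically. The function $\Delta$ is holomorphic, and its zeros are always counted with multiplicity. Where $\Delta\ne0$, the eigenvalues $\lambda_i$ and the eigenprojectors
\begin{equation}\label{proj}
P_i=\frac{\adj(\lambda_iI-A)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}
\end{equation}
are locally holomorphic. The number $\|P_i\|\ge1$ is the condition number of $\lambda_i$.

At real points we number the eigenvalues in increasing order and denote the unit eigenvectors by $q_i$. If $\Delta(t)\neq0$, the {\em angular speed} of the $i$-th eigenvector is
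\[
v_i(t)=\|P_i'(t)\|=\Bigl(\sum_{j\ne i}\frac{|q_j^*A'(t)q_i|^2}{(\lambda_i-\lambda_j)^2}\Bigr)^{1/2}.
\]
We put $v=\sum_iv_i$ and call $\int v\,dt$ the {\em total rotation}. On an interval without crossings, $\int v_i\,dt$ is the length of the path described by the direction of $q_i$. In particular it bounds the angle between the initial and the final direction. We use the following known facts.

\begin{description}
\item[Property 1.] Near every real point, including the zeros of $\Delta$, the eigenvalues and the rank-one eigenprojectors can be renumbered so as to be holomorphic (Rellich; see \cite[Section II.6]{Kato}). They then satisfy $P_i(z)^*=P_i(\bar z)$. Thus $v$ extends continuously to all real points of $U$, and an exact crossing contributes no rotation.

\item[Property 2.] The real symmetric matrices with a multiple eigenvalue form an algebraic set of codimension two \cite{vNW}. A dimension count gives two consequences. For fixed real symmetric $N$ and almost every real symmetric $A_0$, the matrix $A_0+tN$ has simple spectrum for all real $t$. For almost every real symmetric $A$, the homotopy \eqref{hom} has simple spectrum on $[0,1]$.

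\item[Property 3.] A subharmonic function that is bounded above near an isolated singularity extends subharmonically across it. If $f$ is subharmonic near the disc $|z-t|\le\rho$, with Riesz measure $\mu=(2\pi)^{-1}\nabla^2f$ and $f(t)>-\infty$, then Jensen's formula holds \cite{Ran}:
\begin{equation}\label{jensen}
\frac1{2\pi}\int_0^{2\pi}f(t+\rho e^{\ii\omega})\,d\omega-f(t)=\int\log^+\frac{\rho}{|z-t|}\,d\mu(z).
\end{equation}
\end{description}

\section{The Rotation Bounds}\label{three}
For a rank-one idempotent matrix $P$ define
\[
V(P)=\arccosh\|P\| .
\]
Thus $0\le V(P)\le\log(2\|P\|)$, and $V(P)=0$ exactly when $P$ is Hermitian. The function $\log\|P\|$ vanishes to second order at Hermitian projectors. The function $V$ vanishes only to first order, so it detects the angular speed, and it is still subharmonic.

\begin{lemma}\label{ell}
We have $V(P)=\arcsinh\|P-P^*\|$. If $P(z)$ is a holomorphic family of rank-one idempotents, then $V(P(z))$ is subharmonic.
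\end{lemma}
\begin{proof}
The matrix $P$ is unitarily similar to $\bigl[\begin{smallmatrix}1&a\\0&0\end{smallmatrix}\bigr]\oplus0$ with $a\ge0$. Then $\|P\|=\sqrt{1+a^2}$ and $\|P-P^*\|=a$, which proves the first claim.

By the elliptical range theorem \cite[Section 1.3]{HJ}, the numerical range of $2P-I$ is the filled ellipse with foci $\pm1$ and semimajor axis $\sqrt{1+a^2}$. Let $J(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity, extended by zero to $[-1,1]$. It is subharmonic on $\C$. On the ellipse with foci $\pm1$ and semimajor axis $s$ it equals $\arccosh s$. Therefore
\[
V(P(z))=\max_{\|x\|=1}J\bigl(2x^*P(z)x-1\bigr).
\]
This is a continuous supremum of subharmonic functions, hence subharmonic.
\end{proof}

For a Hermitian family, at points where $\Delta\neq0$, set
\[
u=\sum_{i=1}^nV(P_i),\qquad \Phi=u+\log|\Delta| .
\]
Neither function depends on the numbering of the eigenvalues. Let $\bar u_\rho(t)$ be the mean of $u$ on the circle $|z-t|=\rho$. All our upper bounds come from the next lemma.

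\begin{lemma}\label{key}
For every Hermitian family the following statements hold.
\begin{enumerate}
\item $\Phi$ extends to a subharmonic function on $U$. We denote its Riesz measure by $\mu$.
\item For real $t$, $u(t+w)=2v(t)|\im w|+O(|w|^2)$ as $w\to0$.
\item Let $E$ be a compact real interval whose closed $\rho$-neighborhood $E_\rho\subset\C$ lies in $U$. Then
\begin{equation}\label{avg}
\int_E\bar u_\rho(t)\,dt\le2\rho\,\mu(E_\rho).
\end{equation}
\item On the real axis, $\mu\ge\frac2\pi v(t)\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{ell}, $\Phi$ is subharmonic where $\Delta\ne0$. Write $\Phi=\sum_i\phi_i$, where
\begin{equation}\label{phi}
\phi_i=V(P_i)+\sum_{j\ne i}\log|\lambda_i-\lambda_j|\le\log\bigl(2\|\adj(\lambda_iI-A)\|\bigr)
\end{equation}
by \eqref{proj}. The right-hand side is locally bounded above, so Property 3 gives the first statement.

With the numbering of Property 1,
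\[
P_i(t+w)-P_i(t+w)^*=P_i(t+w)-P_i(t+\bar w)=2\ii\,(\im w)\,P_i'(t)+O(|w|^2).
\]
The second statement now follows from $V(P)=\arcsinh\|P-P^*\|$.

Let $t\in E$ with $\Delta(t)\ne0$. Then $\Phi(t)=\log|\Delta(t)|$, and the mean of $\log|\Delta|$ on a circle about $t$ is at least $\log|\Delta(t)|$. Hence \eqref{jensen} gives
\[
\bar u_\rho(t)\le\int\log^+\frac{\rho}{|z-t|}\,d\mu(z).
\]
Since $\int_\R\log^+(\rho/|z-t|)\,dt\le2\rho$ for every $z$, integration over $E$ proves \eqref{avg}.

Finally, $\bar u_\rho(t)/\rho\to4v(t)/\pi$ as $\rho\to0$, by the second statement. Fatou's lemma and \eqref{avg} give $\frac2\pi\int_Ev\,dt\le\mu(E)$ for every compact interval $E$, which is the last statement.
\end{proof}

\subsection{Polynomial Families}

\begin{theorem}\label{poly}
Let $A(z)$ be a Hermitian family that is a matrix polynomial of degree at most $\nu$. Let $\zeta$ run over the zeros of $\Delta$ with $\im\zeta>0$. Then
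\begin{equation}\label{point}
\sum_{i=1}^nv_i(t)\le\sum_\zeta\frac{\im\zeta}{|t-\zeta|^2},\qquad t\in\R,
\end{equation}
and consequently
\begin{equation}\label{total}
\int_\R v(t)\,dt\le\frac{\pi}{2}\,\nu\, n(n-1).
\end{equation}
If $A(t)=A_0+tN$ and $N$ has rank $r$, the integral is at most $\frac\pi2\,r(2n-r-1)$.
\end{theorem}
\begin{proof}
Let $\mathcal B(z)=\prod_\zeta(z-\zeta)/(z-\bar\zeta)$. The quotient $\Delta/\mathcal B$ is holomorphic and has no zeros in the upper half-plane. Hence
\[
u+\log|\mathcal B|=\Phi-\log|\Delta/\mathcal B|
\]
is subharmonic there. By Lemma \ref{key}(2) it tends to $0$ at every real point. It also tends to $0$ at infinity. Indeed, $s^\nu A(1/s)$ is a Hermitian family with the same eigenprojectors as $A(1/s)$, and Lemma \ref{key}(2) applies to it at $s=0$. The maximum principle gives
\begin{equation}\label{cond}
\sum_{i=1}^n\arccosh\|P_i(z)\|\le\sum_\zeta\log\Bigl|\frac{z-\bar\zeta}{z-\zeta}\Bigr|,\qquad \im z>0,\quad\Delta(z)\ne0 .
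\end{equation}
At $z=t+\ii y$ the left-hand side is $2yv(t)+O(y^2)$, and each term on the right is $2y\im\zeta/|t-\zeta|^2+O(y^2)$. Letting $y\to0$ proves \eqref{point}.

Each term on the right of \eqref{point} has integral $\pi$. Since $\Delta$ is a real polynomial, at most half of its zeros lie in the upper half-plane, and so $\int_\R v\,dt\le\frac\pi2\deg\Delta$. The eigenvalues grow at most like $|t|^\nu$, so $\deg\Delta\le\nu n(n-1)$. For a pencil with $N$ of rank $r$, interlacing shows that $n-r$ eigenvalues stay bounded as $t\to+\infty$. In that case
\begin{equation}\label{deg}
\deg\Delta\le n(n-1)-(n-r)(n-r-1)=r(2n-r-1),
\end{equation}
which completes the proof.
\end{proof}

\begin{remark}
Integration of \eqref{point} gives a perturbation bound in which no gap appears. The total rotation over an interval is at most the sum of the angles under which the interval is seen from the points $\zeta$. In particular, if $\Delta$ has only real zeros, the eigenvectors are constant; compare the theorem of Motzkin and Taussky \cite{MT}. In the other direction, if $v(t)>0$, then some $\zeta$ lies in the closed disc of diameter $\nu n(n-1)/(2v(t))$ that touches the real axis from above at $t$.
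\end{remark}

\subsection{Analytic Families}
Without a bound on the degree, the gaps must play some role. We show that they matter only logarithmically, and only at one point. Let $A$ be a Hermitian family on the disc $|z|<R$ such that
\begin{equation}\label{hyp}
\|A(z)-A(0)\|\le\beta\quad(|z|<R),\qquad A(0)\text{ has eigenvalues }d_1<\dots<d_n ,
\end{equation}
where $\beta>0$. Define
\[
k_i=1+\frac12\sum_{j\ne i}\log\Bigl(1+\frac{81\beta^2}{(d_i-d_j)^2}\Bigr),\qquad K=\sum_{i=1}^nk_i .
\]

\begin{theorem}\label{log}
Under \eqref{hyp},
\begin{equation}\label{logb}
\int_{-R}^Rv(t)\log\frac R{|t|}\,dt\le\frac\pi2\,K .
\end{equation}
Moreover,
\begin{equation}\label{mass}
\int\log\frac R{|z|}\,d\mu(z)\le K,\qquad\sum_{\Delta(\zeta)=0}\log\frac R{|\zeta|}\le K ,
\end{equation}
where the integral and the sum extend over the disc.
\end{theorem}
\begin{proof}
We have $\|\im A(z)\|\le\beta$, and therefore $|\im\lambda_i(z)|\le\beta$. Put $c=9\beta$ and $B=\lambda_iI-A(z)$, so that $\|\im B\|\le2\beta$. In the positive semidefinite order,
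\[
(B+\ii cI)^*(B+\ii cI)=B^*B+c^2I+2c\im B\succeq B^*B+\tfrac59c^2I .
\]
The norm of $\adj B$ is the product of the $n-1$ largest singular values of $B$. Taking determinants, we find $\frac59c^2\|\adj B\|^2\le|\det(B+\ii cI)|^2$, that is,
\[
\|\adj B\|\le\frac3{\sqrt5}\prod_{j\ne i}|\lambda_i-\lambda_j+\ii c| .
\]
Since $6/\sqrt5<e$, it follows from \eqref{phi} that
\begin{equation}\label{psi}
\psi_i:=1+\sum_{j\ne i}\log|\lambda_i-\lambda_j+\ii c|-\phi_i\ge0,\qquad\psi_i(0)=k_i .
\end{equation}

The function $\Delta_c=\prod_{i<j}\bigl((\lambda_i-\lambda_j)^2+c^2\bigr)$ is symmetric in the eigenvalues, hence holomorphic. It has no zeros, because $|\im(\lambda_i-\lambda_j)|\le2\beta<c$. Therefore
\[
\Psi=\sum_i\psi_i=n+\log|\Delta_c|-\Phi
\]
is nonnegative and superharmonic, $-\Psi$ has Riesz measure $\mu$, and $\Psi(0)=K$. Formula \eqref{jensen} for $-\Psi$, with $t=0$ and $\rho\uparrow R$, gives the first inequality in \eqref{mass}. The same argument applied to $\Psi+u=n+\log|\Delta_c/\Delta|\ge0$ gives the second. Inequality \eqref{logb} follows from Lemma \ref{key}(4).
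\end{proof}

For one specified eigenvector, only the terms $k_i$ of nearby eigenvalues are needed.

\begin{theorem}\label{local}
Assume \eqref{hyp}. For $1\le m\le n$ let $W_m=\{i:|d_i-d_m|\le2\beta\log(6n)\}$. Then
\[
\int_{-R/e}^{R/e}v_m(t)\,dt\le\pi\sum_{i\in W_m}k_i .
\]
\end{theorem}
\begin{proof}
Let $X$ be the Riemann surface of the eigenvalues, that is, the normalization of the curve $\det(\lambda I-A(z))=0$, $|z|<R$. It may be disconnected. The functions $z$ and $\lambda$ are holomorphic on $X$. The map $z$ is a proper $n$-sheeted branched covering of the disc, with simple zeros at the points $o_i=(0,d_i)$.

The sum in \eqref{psi} equals $\log|c^{-1}\det((\lambda+\ii c)I-A(z))|$ at $\lambda=\lambda_i$, and this function is harmonic on $X$. Thus the $\psi_i$ are the branches of one nonnegative superharmonic function $\psi$. By Property 3 it extends across the points above the zeros of $\Delta$. Let $\mu_X$ be the Riesz measure of $-\psi$. Near a point $x_t=(t,\lambda_m(t))$ with $t$ real and $\Delta(t)\ne0$, the function $-\psi$ differs from $V(P_m)$ by a harmonic function. The proof of Lemma \ref{key}(4), applied to $V(P_m)$ alone, gives $\mu_X\ge\frac2\pi v_m\,dt$ along the points $x_t$.

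Let $G_i$ be the Green function with pole $o_i$ on the component of $X$ containing $o_i$, and let it be zero on the other components. The Riesz decomposition of $\psi$ gives
\begin{equation}\label{riesz}
\int_XG_i\,d\mu_X\le\psi(o_i)=k_i .
\end{equation}
Recall that $G_i$ is the least nonnegative superharmonic function with a logarithmic pole at $o_i$. We use this twice. First, $G_i\le\log(R/|z|)$. Hence the harmonic function $\log(R/|z|)-\sum_iG_i$ tends to zero as $|z|\to R$, and so
\begin{equation}\label{green}
\sum_{i=1}^nG_i=\log\frac R{|z|}.
\end{equation}
Second, $\lambda$ maps $X$ into the strip $|\im\lambda|<2\beta$. Hence $G_i$ is at most the Green function of that strip with pole $d_i$, composed with $\lambda$ (Lindel\"of's principle). At the points $x_t$ this reads
\[
G_i(x_t)\le\log\coth\frac{\pi|\lambda_m(t)-d_i|}{8\beta}.
\]

By Weyl's inequality $|\lambda_m(t)-d_m|\le\beta$. For $i\notin W_m$ we therefore have $|\lambda_m(t)-d_i|\ge\frac{4\beta}\pi\log(6n)$. Since $\log\coth y\le3e^{-2y}$ whenever $e^{-2y}\le\frac12$, we get $G_i(x_t)\le1/(2n)$ for these $i$. By \eqref{green}, $\sum_{i\in W_m}G_i(x_t)\ge\frac12$ for $|t|\le R/e$. Summing \eqref{riesz} over $i\in W_m$ proves the theorem.
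\end{proof}

For a pencil $A_0+tN$, where $A_0$ has distinct eigenvalues $d_i$, set
\begin{equation}\label{kappa}
\kappa=n+\sum_{i<j}\log\Bigl(1+\frac{\|N\|^2}{(d_i-d_j)^2}\Bigr).
\end{equation}
For $R\le 2e$ and $\beta=R\|N\|$ we have $K\le C\kappa$, because $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$. With $R=e$, Theorem \ref{log} shows that the total rotation on $[0,1]$ is at most $C\kappa$.

For the homotopy \eqref{hom} the $d_i$ are the diagonal entries of $A$, so $\kappa$ measures diagonal dominance, and it need not be small. Suppose, for example, that the diagonal entries are at least $1$ apart and that $\|N\|\le b$ with $b\ge1$. Since $\sum_{k\ge1}\log(1+b^2/k^2)\le\pi b$, we have $\kappa=O(nb)$ and $k_i=O(b)$. The eigenvectors then turn through $O(b)$ on average. By Theorem \ref{local}, each of them turns through $O(b^2\log n)$. Both statements hold however close the eigenvalues come for $t>0$.

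\section{The Algorithm}\label{four}
Let $A(t)=A_0+tN$, $N\ne0$, be a real symmetric pencil with simple spectrum for $0\le t\le1$. By Property 2 this is the generic situation. Suppose that an eigenvalue $\theta_0$ of $A(t)$ and a unit eigenvector $x_0$ are known. The continued eigenvector of $A(t+s)$, normalized by $x_0^Tx(s)=1$, has the Rayleigh--Schr\"odinger expansion $x(s)=\sum_kx_ks^k$, where for $k\ge1$
\begin{equation}\label{rs}
\theta_k=x_0^TNx_{k-1},\qquad(A(t)-\theta_0I)x_k=-Nx_{k-1}+\sum_{j=1}^k\theta_jx_{k-j},\qquad x_0^Tx_k=0 .
\end{equation}
{\bf Algorithm 1} truncates this series and chooses the step by the root test, as is usual for Taylor integrators \cite{JZ}. It never computes the discriminant or its zeros.

\bigskip
\noindent\fbox{\parbox{0.96\linewidth}{
{\bf Algorithm 1.} Input: the pencil, an index $m$ and an order $p\ge1$. Output: a piecewise polynomial approximate eigenpair $(\hat\theta,\hat x)$ on $[0,1]$.

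\smallskip
Set $t=0$. While $t<1$:
\begin{enumerate}
\item (Corrector.) Obtain the $m$-th eigenpair $(\theta_0,x_0)$ of $A(t)$.
\item Compute $x_1,\dots,x_p$ from \eqref{rs}. Set
\[
\sigma_m(t)=\tfrac14\min_{1\le k\le p}\|x_k\|^{-1/k},\qquad h=\max\{\sigma_m(t),2^{-p}\}.
\]
\item (Predictor.) For $0\le s\le\min\{h,1-t\}$ set $\hat x(s)=\sum_{k=0}^px_ks^k$ if $\sigma_m(t)\ge2^{-p}$, and $\hat x(s)=x_0$ otherwise. Set $\hat\theta(s)=\theta_0+s\,x_0^TN\hat x(s)$.
\item Replace $t$ by $\min\{t+h,1\}$.
\end{enumerate}}}
\bigskip

\begin{remark}
We count steps in exact arithmetic and take the eigenpairs at the nodes to be exact, as in the description of the tracker in \cite{Gem}. The $n$ paths may be followed independently, each on its own mesh. They may also be followed on a {\em common mesh}, by taking at each node the smallest of the $n$ step lengths.
\end{remark}

\subsection{Complexity Analysis}

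\begin{theorem}\label{steps}
Let $A_0+tN$ be a real symmetric pencil with simple spectrum on $[0,1]$. Let $r\ge1$ be the rank of $N$, and let $\kappa$ be given by \eqref{kappa}. In exact arithmetic, with exact eigenpairs at the nodes, the following statements hold for {\bf Algorithm 1}.
\begin{enumerate}
\item Throughout every step, $\|\hat x(s)\|\ge1$ and
\[
\|A(t+s)\hat x(s)-\hat\theta(s)\hat x(s)\|\le3\cdot2^{-p}\|N\| .
\]
\item The number of steps, summed over $m=1,\dots,n$, is at most $Cp\min\{nr,\kappa\}$. The number of steps of the common mesh obeys the same bound.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\|\hat x\|\ge x_0^T\hat x=1$. For the constant predictor the residual is $s(I-x_0x_0^T)Nx_0$, and $s\le2^{-p}$. For the Taylor predictor the terms of degree at most $p$ cancel by \eqref{rs}. The residual is then
\[
s^{p+1}Nx_p-\sum_{\substack{0\le j,k\le p\\ j+k\ge p}}s^{j+k+1}(x_0^TNx_j)\,x_k .
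\]
Since $s\le1$ and $s^k\|x_k\|\le4^{-k}$, its norm is at most
\[
\|N\|\Bigl(4^{-p}+\sum_{l\ge p}(l+1)4^{-l}\Bigr)\le3\cdot2^{-p}\|N\| .
\]
This proves the first statement.

Each path has at most $64$ nodes $t<1$ with $h\ge1/64$. At every other node $\ell/2\le h<\ell$, where $\ell=2^{-j}$ and $6\le j<p$. Fix such an $\ell$ and divide $[0,1)$ into half-open intervals $E$ of length $\ell/2$. Call the pair $(m,E)$ {\em bad} if $\sigma_m(t)<\ell$ for some $t\in E$. Each $E$ contains at most one node of path $m$ with $\ell/2\le h<\ell$, and if it contains one, then $(m,E)$ is bad. For the common mesh the same is true with some $m$. So it suffices to count the bad pairs.

Let $D_E$ be the open disc of radius $51\ell$ about the midpoint of $E$. It lies in $\{|z|<2\}$. Let $Z$ be the number of zeros of $\Delta$ in $\{|z|<2\}$, and let $\mu_2=\mu(\{|z|<2\})$. Call $(m,E)$ {\em regular} if $\lambda_m$ continues holomorphically from $E$ to $D_E$ as a simple eigenvalue. In that case $P_m$ continues too. Two such continuations with different indices never take the same value at a point: near a simple eigenvalue they would coincide, and hence they would coincide everywhere.

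\smallskip
{\em There are at most $410Z$ pairs that are not regular.} If $(m,E)$ is not regular, take the largest disc concentric with $D_E$ to which $\lambda_m$ continues as a simple eigenvalue. At each boundary point $\lambda_m$ has a radial limit, because its cluster set there is finite and connected. If all these limits were simple eigenvalues, the implicit function theorem would enlarge the disc. So the limit at some $\zeta\in D_E$ is a multiple eigenvalue of $A(\zeta)$. We assign $m$ to $\zeta$.

The indices assigned to $\zeta$ give distinct eigenvalues along the radius leading to $\zeta$. Their number is therefore at most $\sum_la_l$, where $a_l\ge2$ are the multiplicities of the multiple eigenvalues of $A(\zeta)$. The Sylvester matrix of the characteristic polynomial and its derivative has determinant $\pm\Delta$, and its corank at $\zeta$ is $\sum_l(a_l-1)$. Thus $\Delta$ vanishes at $\zeta$ to order at least $\frac12\sum_la_l$. Every point belongs to at most $205$ of the discs $D_E$, and the claim follows.

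\smallskip
{\em There are at most $600\mu_2$ pairs that are regular and bad.} Let $(m,E)$ be such a pair, and let $t\in E$ satisfy $\sigma_m(t)<\ell$. Suppose that $V(P_m(z))\le1$ for $|z-t|<24\ell$. Then $\|P_m(z)\|<2$ there, and the Schwarz lemma gives $\|P_m(t+s)-P_m(t)\|\le\frac12$ for complex $|s|\le4\ell$. Hence
\[
x(s)-x_0=\frac{(I-x_0x_0^T)P_m(t+s)x_0}{x_0^TP_m(t+s)x_0}
\]
has norm at most $1$ for $|s|\le4\ell$. Cauchy's estimate gives $\|x_k\|\le(4\ell)^{-k}$ for all $k\ge1$. Thus $\sigma_m(t)\ge\ell$, a contradiction.

So $V(P_m(z_0))>1$ at some point $z_0$ with $|z_0-t|<24\ell$. For every $t'\in E$ we have $|z_0-t'|<25\ell$, and the circle $|z-t'|=50\ell$ lies in $D_E$. The Poisson kernel of this circle at $z_0$ is at most $3$. Since $V(P_m)$ is nonnegative and subharmonic, its mean on the circle exceeds $\frac13$. If $b_E$ is the number of regular bad pairs with interval $E$, it follows that $\bar u_{50\ell}\ge b_E/3$ on $E$. By \eqref{avg},
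\[
\frac\ell6\sum_Eb_E\le\int_0^1\bar u_{50\ell}(t')\,dt'\le100\,\ell\,\mu_2 ,
\]
which proves the claim.

\smallskip
Summing over $\ell$, we find at most $64n+600p(Z+\mu_2)$ steps. We saw in the proof of Theorem \ref{poly} that $u\to0$ at infinity. Hence \eqref{jensen} with $\rho\to\infty$ gives $\mu(\C)=\deg\Delta$, and $Z+\mu_2\le4nr$ by \eqref{deg}. Inequalities \eqref{mass} with $R=2e$ and $\beta=2e\|N\|$ give $Z+\mu_2\le2K\le C\kappa$. Since $n\le\min\{nr,\kappa\}$, the proof is complete.
\end{proof}

With $p=\lceil\log_2(3/\varepsilon)\rceil$ and $0<\varepsilon\le\frac12$, a path takes on average $O(r\log(1/\varepsilon))$ steps. In the example following \eqref{kappa}, the average is $O(b\log(1/\varepsilon))$, independently of $n$. For \eqref{exa} the step lengths do not depend on $\delta$.

We now return to the Jacobi-type corrector. For a symmetric matrix $B$ with nonzero diagonal $D$, let $\alpha$ be the Frobenius norm of the off-diagonal part of $|D|^{-1/2}B|D|^{-1/2}$. Let $\gamma=\min_{i\ne j}|\lambda_i-\lambda_j|/(|\lambda_i|+|\lambda_j|)$ be its smallest relative gap. The linear convergence theorem of \cite[Section 3.1]{Gem} assumes that $n\ge3$, that the diagonal is increasing, and that
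\begin{equation}\label{dom}
\alpha\le\tfrac1{11}\min\{1/n,\gamma\}.
\end{equation}

\begin{corollary}\label{jac}
In the setting of Theorem \ref{steps}, let $n\ge3$. Let $g$ be the smallest eigenvalue gap and $L$ the largest value of $\|A(t)\|$ on $[0,1]$. Use the common mesh with the least $p$ such that $2^p\ge5000\sqrt n\,(L/g)^2$. At each new node $t$, let $\hat Q$ be an orthogonal matrix nearest, in the Frobenius norm, to the matrix of the normalized predicted vectors. Then $B=\hat Q^T(A(t)+2LI)\hat Q$ has a positive increasing diagonal and satisfies \eqref{dom}. The number of steps is $O(\min\{nr,\kappa\}\log(nL/g))$.
\end{corollary}
\begin{proof}
We have $\|N\|\le2L$ and $g\le2L/(n-1)$. The residuals are therefore at most $\eta=6\cdot2^{-p}L<g/4$. Within a step, $\hat\theta$ is continuous, stays within $\eta$ of the spectrum, and starts at $\lambda_m$. Hence it stays within $\eta$ of $\lambda_m$, and the sine of the angle between $\hat x$ and $q_m$ is at most $2\eta/g$.

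With suitable signs in $Q=[q_1,\dots,q_n]$, the matrix of the normalized predictions is thus within $3\sqrt n\,\eta/g$ of $Q$ in the Frobenius norm. So $\|\hat Q-Q\|_F\le6\sqrt n\,\eta/g$, and
\[
\|\hat Q^TA(t)\hat Q-\diag(\lambda_1,\dots,\lambda_n)\|_F\le12\sqrt n\,L\eta/g\le g/66 .
\]
In particular the diagonal of $B$ is increasing. The spectrum and the diagonal of $B$ lie in $[L,3L]$. Hence $\alpha\le g/(66L)$, while $g/(6L)\le\min\{1/n,\gamma\}$. This gives \eqref{dom}, and Theorem \ref{steps} gives the number of steps.
\end{proof}

\section{Extremal Examples}\label{five}
We examine the sharpness of the bounds on three kinds of examples.

\begin{enumerate}
\item The first examples are nearly commuting pencils. Choose $n$ distinct lines $d_i+t\tau_i$, of which $r$ have distinct nonzero slopes and the others are horizontal. Arrange that their $r(2n-r-1)/2$ crossings occur at distinct times in $(-1,1)$. Let $N=\diag(\tau_i)$. Let $A_0$ tend to $\diag(d_i)$ through real symmetric matrices for which $A_0+tN$ has no exact crossing (Property 2).

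Away from the crossing times, the ordered eigenvectors converge, up to sign, to coordinate vectors. Across each crossing time two of these are exchanged, so two eigenvectors each turn through at least $\pi/2-o(1)$. Thus the constant $\frac\pi2r(2n-r-1)$ in Theorem \ref{poly} is optimal for all $n$ and $r$. If we take $r=n$ and replace $t$ by the Chebyshev polynomial $T_\nu(t)$, all crossings are traversed $\nu$ times. Hence \eqref{total} is optimal too.

The same construction shows that the bound $C\kappa$ has the right order. Take $d_i=i$ and an integer $2\le b\le n$. Choose generic slopes with $|\tau_i|\le b$ that reverse, by time $t=1$, each of $\lfloor n/b\rfloor$ groups of $b$ consecutive lines. There are at least $nb/8$ crossings, while $\kappa=O(nb)$.

\item The second example shows that the logarithm and the factor $\pi/2$ in \eqref{logb} cannot be improved. For $a>0$ and $|z|<R=1$ let
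\[
A(z)=\begin{bmatrix}0&e^{\ii\varphi(z)}\\ e^{-\ii\varphi(z)}&0\end{bmatrix},\qquad\varphi(z)=\frac{2a}\pi\log\frac{1+z}{1-z}.
\]
The eigenvalues are $\pm1$, and $|\im\varphi|\le a$. We may take $\beta=e^a+1$, so that $K=2a+O(1)$. On the other hand $v(t)=\varphi'(t)$, and
\[
\int_{-1}^1v(t)\log\frac1{|t|}\,dt=\frac{4a}\pi\int_{-1}^1\frac{\log(1/|t|)}{1-t^2}\,dt=\pi a .
\]
The ratio of the two sides of \eqref{logb} tends to $1$ as $a\to\infty$.

\item In the first construction the exchanges are shared among many eigenvectors. The $m$-th one takes part in only $O(nm^{1/3})$ of them, by Dey's bound for levels in line arrangements \cite{Dey}. One might therefore hope that a single eigenvector always turns through $o(n^2)$. The next theorem shows that this is false, even for the lowest eigenvector and for the special homotopy \eqref{hom}.
\end{enumerate}

We use the theorem of Helton and Vinnikov \cite{HV}, in the form given in \cite{LPR}. Let $f(s,t,\lambda)$ be a real form of degree $d$ that is monic in $\lambda$ and has only real roots $\lambda$ for all real $(s,t)$. Then $f=\det(\lambda I-sS-tT)$ for some real symmetric $d\times d$ matrices $S$ and $T$.

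\begin{theorem}\label{lower}
For every $n\ge16$ and $1\le m\le n$ there is a real symmetric $n\times n$ matrix $A$ such that the homotopy \eqref{hom} has simple spectrum on $[0,1]$ and
\[
\int_0^1v_m(t)\,dt\ge\tfrac34\lfloor n/8\rfloor^2 .
\]
\end{theorem}
\begin{proof}
Let $d=\lfloor n/8\rfloor\ge2$. Consider the forms of degree $d$, monic in $\lambda$, that have $d$ distinct real roots for every real $(s,t)\ne0$. They make up an open set, by compactness of the unit circle. This set contains $\prod_{j=1}^{\lfloor d/2\rfloor}(\lambda^2-j(s^2+t^2))$, multiplied by $\lambda$ if $d$ is odd. Reducible ternary forms lie in a proper algebraic subset, so the set also contains an irreducible form $f$.

Let $\lambda(t)$ be the smallest root of $f(1,t,\cdot)$. By B\'ezout's theorem, no nonzero polynomial $h(t,\lambda)$ of degree less than $d$ vanishes on the graph of $\lambda(t)$ over $(\frac12,1)$. These polynomials therefore restrict to a space of functions of dimension $M=d(d+1)/2$. Hence there are points $t_1<\dots<t_M$ in $(\frac12,1)$ and such a real polynomial $h$ with $h(t_j,\lambda(t_j))=(-1)^j$.

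For small $\eta>0$ the form $\tilde f=f+\eta\,s^dh(t/s,\lambda/s)$ lies in the same open set. Its smallest root at $s=1$ is
\[
\lambda(t)-\eta\,\frac{h(t,\lambda(t))}{\partial_\lambda f(1,t,\lambda(t))}+O(\eta^2),
\]
and the denominator has constant sign. At the points $t_j$ this root is therefore alternately above and below $\lambda(t_j)$. Represent $f$ and $\tilde f$ by the Helton--Vinnikov theorem, and let $S+tT$ be the direct sum of the two pencils. At each $t_j$ its smallest eigenvalue is simple and belongs alternately to the first and the second block. The corresponding eigenvectors at $t_j$ and $t_{j+1}$ are orthogonal.

After an orthogonal similarity we may assume that $S$ is diagonal. After subtracting a large multiple of $I$ from $T$, we may also assume that the spectrum of $S+tT$ lies below that of $S-tT$ for $\frac12\le t\le1$. The pencil
\[
\begin{bmatrix}S&tT\\ tT&S\end{bmatrix}
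\]
has order $4d$ and is of the form \eqref{hom}. A constant orthogonal similarity takes it to $(S+tT)\oplus(S-tT)$.

Since $A$ may be replaced by $-A$, we can assume that $m\le(n+1)/2$. Then $4d+m-1\le n$. Append $m-1$ constant diagonal entries below the whole spectrum, and $n-4d-m+1$ entries above it. The $m$-th eigenvalue of the resulting homotopy is simple at each $t_j$, and its eigenvectors at consecutive points $t_j$ are orthogonal. By Property 2, a small perturbation of $A$ makes the spectrum simple on $[0,1]$ and keeps these $M-1$ angles above $\frac32$. Therefore $\int_0^1v_m\,dt\ge\frac32(M-1)\ge\frac34d^2$.
\end{proof}

In this example, consider any mesh on whose steps the $m$-th eigenvector stays within an angle $\pi/5$ of its direction at the start of the step. No step can contain two of the points $t_j$, so the mesh has at least of order $n^2$ steps.

\section{Conclusion and Future Work}\label{six}
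The function $\sum_i\arccosh\|P_i\|+\log|\Delta|$ is subharmonic, and its Riesz measure dominates the rotation of the eigenvectors. For Hermitian families whose spectrum is simple somewhere, this gives a sharp bound without gaps in the polynomial case. For bounded analytic families it gives a sharp logarithmic bound. In exact arithmetic, with exact eigenpairs at the nodes, it also bounds the number of steps of a Taylor tracker along any real symmetric pencil without exact crossings. The tracker that feeds the corrector of \cite{Gem} then needs a number of steps logarithmic in the reciprocal gap, whereas the original step rule can need a number proportional to it.

We have counted steps only. We do not claim that tracking competes with direct methods for a single dense matrix, and we have not analyzed rounding errors. Since the recursion \eqref{rs} divides by gaps, a version that is stable in fixed precision will probably have to treat clusters as blocks. It also remains open whether the factor $\log(6n)$ in Theorem \ref{local} can be removed, and whether the number of steps for one specified path obeys a local bound of the same kind.

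\end{document}
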